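\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Lumped optimal feedbacks for inhomogeneous strings: boundary tracking, passive dampers and the stationary KdV hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the infinite horizon optimal control of a string whose coefficient has bounded variation and a positive lower bound. One end is fixed and a control force acts at the other. The cost combines the squared $L^2$ norms of the two end forces, with a weight $\lambda\in(0,1)$. For the homogeneous string, the optimal feedback is known to be a dashpot.

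We determine all strings for which the optimal feedback is a lumped device. This means that the force and the velocity at the controlled end satisfy, along all optimal trajectories, one linear differential equation with constant coefficients. It happens exactly when the Liouville potential of the string solves an equation of the stationary Korteweg--de Vries hierarchy (the string is finite-gap) and an explicit polynomial is a perfect square. Such strings are real analytic. Nevertheless, for each weight they are dense among the strings of class $H^1$, even if the device is required to be passive. Conversely, every passive device whose impedance has a finite nonzero limit at high frequency is optimal for some string of sufficiently short travel time.

Finally, a string has a lumped optimal feedback either for at most three weights or for all of them. The second case occurs exactly for the finite-gap strings that have the eigenfrequencies of the homogeneous string.
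\end{abstract}

\section{Introduction}

The optimal feedback of a linear quadratic problem governed by a partial differential equation usually depends on the whole state. For hyperbolic equations, Riccati equations for the corresponding distributed kernels are derived for example in \cite{hasan,krener}. An exception appears in the work of Gugat, Tr\'elat and Zuazua \cite{gtz} on the turnpike property. They control a homogeneous string by a force at one end and penalize the force at the opposite, fixed end. The control and the tracking term are as far apart as possible, and yet the optimal feedback in infinite horizon is just a dashpot \cite[Remark 3]{gtz}. In this paper we ask which other strings can be controlled optimally by attaching a finite-dimensional device to their end.

We consider the system
\begin{equation}\label{wave}
\begin{split}
& a(x)\,\partial_{tt}y=\partial_x\big(a(x)\,\partial_x y\big),\qquad (t,x)\in(0,+\infty)\times(0,\ell),\\
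& y(t,0)=0,\qquad (a\,\partial_x y)(t,\ell)=u(t).
\end{split}
\end{equation}
By a \emph{string} we mean a function $a$ of bounded variation on $(0,\ell)$ with $\inf a>0$. An equation $\rho\,\partial_{tt}y=\partial_\xi(\tau\,\partial_\xi y)$ takes this form when $x$ is the travel time, with $a=\sqrt{\rho\tau}$ and with the same end forces. We set
$$
f(t)=(a\,\partial_xy)(t,0),\qquad g(t)=\partial_ty(t,\ell).
$$
The initial data are $y_0\in H^1(0,\ell)$, with $y_0(0)=0$, and $y_1\in L^2(0,\ell)$. Given $\lambda\in(0,1)$, we minimize
\begin{equation}\label{cost}
J_\lambda(u)=\int_0^{+\infty}\big((1-\lambda)f(t)^2+\lambda u(t)^2\big)\,dt .
\end{equation}

We recall some classical consequences of the sidewise energy estimates for coefficients of bounded variation (see \cite{coxzuazua,fcz}). For $u\in L^2(0,+\infty)$, the system has a unique solution of finite energy, and $e^{-\sigma t}f$ and $e^{-\sigma t}g$ are square integrable for large $\sigma$. The energy at a time $t\geq\ell$ is at most $C\int_{t-\ell}^{t+\ell}f^2$. Every state can be steered to rest in finite time. Hence $J_\lambda$ has a unique minimizer, which is linear in the initial data, and the optimal state tends to zero.

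\medskip

A \emph{law} is a pair $(P,Q)\neq(0,0)$ of real polynomials, and its \emph{order} is $\max(\deg P,\deg Q)$. We call it \emph{optimal} for $(a,\lambda)$ if, for all initial data, the optimal trajectory satisfies
\begin{equation}\label{law}
P\Big(\frac{d}{dt}\Big)u+Q\Big(\frac{d}{dt}\Big)g=0\qquad\text{in }\mathcal D'(0,+\infty).
\end{equation}
This is the equation of a lumped device with impedance $Q/P$. The initial state of the device, if it has one, is allowed to depend on the initial state of the string. We call the law \emph{passive} if $P(s)\neq0$ and $\Re\big(Q(s)/P(s)\big)\geq0$ for $\Re s>0$. Such impedances are realized by finite networks of springs, dashpots and inerters (see \cite{smith}). In these terms, \cite{gtz} shows that $(1,\sqrt{1-\lambda})$ is optimal for $a\equiv1$.

The closest later results are of two kinds. Hastir, Jacob and Zwart \cite{hjz1,hjz2} obtain explicit optimal boundary feedbacks for networks of waves that reduce to transport equations coupled only at the nodes. Their feedback may use the traces at all nodes, and distributed reflection is excluded. Hastir and Jacob \cite{hj} treat energy preserving systems with a collocated output, and show that negative output feedback is optimal when it is stabilizing. This corresponds to replacing $f$ by $g$ in \eqref{cost}, and then the energy identity gives a dashpot for every string. To our knowledge, no necessary condition and no example with distributed reflection was known for the cost \eqref{cost}.

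\medskip

We show that the question is governed by the Korteweg--de Vries (KdV) hierarchy. Theorem \ref{thm1} characterizes the pairs $(a,\lambda)$ that have an optimal law. In particular, a dashpot is optimal only for constant $a$, and a spring and a dashpot in parallel only for $a$ proportional to $\sinh^2(mx+\theta)$. Theorem \ref{thm2} identifies the passive laws that are optimal for some string. This differs from Kalman's inverse problem \cite{kalman}, since here the cost is given and the plant is unknown. Theorem \ref{thm3} shows that the strings with a passive optimal law are dense among those of class $H^1$, and Theorem \ref{thm4} describes the dependence on $\lambda$.

The results parallel the theory of Hill's equation. There, a potential with no open gap is constant \cite{borg}, potentials with finitely many open gaps are smooth \cite{hochstadt} and solve stationary KdV equations (see \cite{novikov,gh}), and they are dense \cite{mo,cdvk}. We borrow three ideas from the literature: spectral factorization \cite{cw,ww}, Bennewitz's Phragm\'en--Lindel\"of proof of the local Borg--Marchenko theorem \cite{bennewitz}, and the strategy of proving density by closing all the high gaps \cite{mo,cdvk}.

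Before stating the results, we introduce the relevant class of strings.

\section{A general remark on quadratic first integrals}\label{sec_general}

For a solution proportional to $e^{st}$, the force $w=a\,\partial_xy$ and the velocity $v=\partial_ty$ satisfy
\begin{equation}\label{ode}
w'=s\,a\,v,\qquad v'=s\,w/a .
\end{equation}
A quadratic form $\mathcal Q_x(w,v)=\alpha w^2+2\beta wv+\gamma v^2$, with coefficients depending on $(x,s)$, is constant along all solutions of \eqref{ode} if and only if
\begin{equation}\label{fi}
\alpha'=-2s\beta/a,\qquad \beta'=-s\,(a\alpha+\gamma/a),\qquad \gamma'=-2sa\beta .
\end{equation}
We call \emph{first integral} a nonzero solution of \eqref{fi} that is polynomial in $s$, with real Lipschitz coefficients, such that $\alpha,\gamma$ are even and $\beta$ is odd in $s$. Its \emph{degree} $2n$ is the highest power of $s$ that occurs in $\alpha$ or $\gamma$. By the first equation, $\beta$ has degree less than $2n$. We say that the string is \emph{finite-gap} if it has a first integral.

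We write $\alpha_x=\alpha(x,\cdot)$, and similarly for $\beta$ and $\gamma$. We set
\begin{equation}\label{DG}
\Delta=\beta^2-\alpha\gamma,\qquad \Gamma=-\alpha_0\,\gamma_\ell .
\end{equation}
By \eqref{fi}, $\Delta$ does not depend on $x$.

\begin{lemma}\label{lem_fi}
Suppose that $a$ has a first integral of degree $2n$. Then the coefficients of $s^{2n}$ in $\alpha$ and $\gamma$ are
$$
\alpha^{[n]}=c/a,\qquad \gamma^{[n]}=-c\,a,
$$
with a constant $c\neq0$, and $a$ is real analytic on $[0,\ell]$ up to modification on a null set. Any other first integral is the product of this one by a rational function of $s^2$.
\end{lemma}

\begin{proof}
The coefficient of $s^{2n+1}$ in the second equation of \eqref{fi} gives $\gamma^{[n]}=-a^2\alpha^{[n]}$. The coefficient of $s^{4n}$ in $\Delta$ is then $(a\alpha^{[n]})^2$. It is constant, and nonzero by the definition of $n$. Since $\alpha^{[n]}$ is continuous, the first claim follows.

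Now substitute
\begin{equation}\label{closure}
a=\big(-\gamma^{[n]}/\alpha^{[n]}\big)^{1/2}
\end{equation}
in \eqref{fi}. The term in $s^{2n+1}$ cancels. We obtain an autonomous analytic differential system for the $3n+2$ coefficients of $(\alpha,\beta,\gamma)$, on the open set $\{\alpha^{[n]}\gamma^{[n]}<0\}$. Hence $a$ is analytic.

If $\tilde{\mathcal Q}$ is another first integral, then $\tilde\alpha_0\mathcal Q-\alpha_0\tilde{\mathcal Q}$ is a polynomial solution of \eqref{fi} whose first component vanishes at $x=0$. By the first claim, it is zero.
\end{proof}

In particular, $\Delta$ and $\Gamma$ are even polynomials of degree $4n$ with positive leading coefficients. A change of first integral multiplies both by the square of the same rational function. Note also that every solution of the autonomous system \eqref{fi}, \eqref{closure} on $[0,\ell]$ defines a finite-gap string.

\begin{remark}
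Let $a=r^2$ be smooth and let $q=r''/r$ be its Liouville potential. Then $\psi=rv$ satisfies $\psi''=(q+s^2)\psi$ and $sw=r\psi'-r'\psi$. The conserved quadratic forms of this equation are
$$
\mathcal F\psi'^2-\mathcal F'\psi\psi'+\big(\tfrac12\mathcal F''-(q+s^2)\mathcal F\big)\psi^2,
\quad\text{where}\quad \mathcal F'''=4(q+s^2)\mathcal F'+2q'\mathcal F ,
$$
and $s^2\mathcal Q$ corresponds to $\mathcal F=a\alpha$. So the string is finite-gap if and only if the last equation has a solution that is a monic polynomial in $s^2$. This is the standard description of the solutions $q$ of the stationary KdV hierarchy \cite[Chapter 1]{gh}. No periodicity is assumed, and singular spectral curves are allowed.
\end{remark}

\section{The main results}

Throughout, $\lambda\in(0,1)$ and $\nu=\lambda/(1-\lambda)$. For a function of $s$ we write $P^*(s)=P(-s)$.

\subsection{Characterization}

\begin{theorem}\label{thm1}
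Let $a$ be a string and let $\lambda\in(0,1)$.
\begin{enumerate}
\item There is an optimal law for $(a,\lambda)$ if and only if the string is finite-gap and
\begin{equation}\label{square}
\Delta+\frac{\lambda}{1-\lambda}\,\Gamma=W^2
\end{equation}
for some polynomial $W$. In that case $a$ is real analytic and, for a suitable sign of $W$ and a suitable real polynomial $X\neq0$, the law $\big(X(W+\beta_\ell),\,X\gamma_\ell\big)$ is optimal.
\item If a law $(P,Q)$ of order $n$ is optimal, then $\deg P=\deg Q=n$, and there is a first integral of degree $2n$ such that
\begin{equation}\label{match}
\begin{gathered}
(1-\lambda)\alpha_\ell+\lambda\alpha_0=PP^*,\\
2(1-\lambda)\beta_\ell=P^*Q-PQ^*,\qquad (1-\lambda)\gamma_\ell=-QQ^* .
\end{gathered}
\end{equation}
\item A passive law that satisfies \eqref{match} for some first integral is optimal.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{proof1}. By Lemma \ref{lem_fi}, condition \eqref{square} does not depend on the choice of the first integral. The theorem shows for instance that a single jump of $a$, or of one of its derivatives, rules out optimal laws of every order.

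\subsection{Consequence: dashpots and springs}

\begin{corollary}\label{cor}
Let $a$ be a string and let $\lambda\in(0,1)$.
\begin{enumerate}
\item Let $d\in\mathbb R$. All optimal trajectories satisfy $u=-d\,\partial_ty(\cdot,\ell)$ if and only if $a$ is constant and $d=a\sqrt{1-\lambda}$.
\item Let $d,k>0$. All optimal trajectories satisfy
\begin{equation}\label{spring}
u(t)=-d\,\partial_ty(t,\ell)-k\,y(t,\ell)
\end{equation}
if and only if there are $c,m>0$ such that
$$
a(x)=c\sinh^2(mx+\theta),\qquad d=c\sinh\Theta\tanh\Theta,\qquad k=c\,m\tanh\Theta,
$$
where $\tanh\theta=\sqrt\lambda$ and $\Theta=m\ell+\theta$.
\end{enumerate}
\end{corollary}

The proof is given in Section \ref{proofcor}. The ``if'' part of the first statement is the result of \cite{gtz}.

\subsection{Realization and density results}

The next two results show that the conditions of Theorem \ref{thm1} have many solutions. In the first one the device is prescribed.

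\begin{theorem}\label{thm2}
Let $\lambda\in(0,1)$. A passive law $(P,Q)$ is optimal for some string if and only if $\deg P=\deg Q$. In that case there is $\ell_0>0$ such that, for every $\ell\in(0,\ell_0)$, it is optimal for some string on $(0,\ell)$.
\end{theorem}

The restriction on $\ell$ cannot be removed. Indeed, in Corollary \ref{cor} we have $k/d=m/\sinh\Theta<1/\ell$.

In the second result the string is prescribed up to an arbitrarily small error, and $\ell$ is arbitrary.

\begin{theorem}\label{thm3}
Let $\lambda\in(0,1)$ and $\ell>0$. Each of the following properties holds on a dense subset of $\{a\in H^1(0,\ell):\min a>0\}$, for the $H^1$ norm.
\begin{enumerate}
\item There is an optimal law $(X,dX)$, where $d>0$ and all roots of $X$ have negative real part. In particular, the optimal control is given by the dashpot $u=-d\,\partial_ty(\cdot,\ell)$ for all initial data in a subspace of finite codimension.
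\item There is a passive optimal law $(P,Q)$ with $P$ and $Q$ coprime.
\end{enumerate}
\end{theorem}

Theorems \ref{thm2} and \ref{thm3} are proved in Sections \ref{proof2} and \ref{proof3}.

\subsection{Dependence on the weight}

The homogeneous string has an optimal law for every $\lambda$. The following result explains this by its spectrum. By the eigenfrequencies of a string we mean those of \eqref{wave} with $u=0$.

\begin{theorem}\label{thm4}
If a string is finite-gap and its eigenfrequencies are $(j+\frac12)\pi/\ell$, $j=0,1,2,\dots$, then it has an optimal law for every $\lambda\in(0,1)$. Any other string has an optimal law for at most three values of $\lambda\in(0,1)$.
\end{theorem}

The proof is given in Section \ref{proof4}.

\subsection{Examples}

\emph{No weight, or one weight.} Let $a=r^2$ with $r''=m^2r$, so that $\kappa=r'^2-m^2r^2$ is constant. A first integral is $(\alpha,\beta,\gamma)=(-s^2/r^2,\,-sr'/r,\,s^2r^2-\kappa)$, and
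$$
\Delta+\nu\Gamma=\Big(1+\nu\frac{a(\ell)}{a(0)}\Big)s^4+\Big(m^2-\frac{\nu\kappa}{a(0)}\Big)s^2 .
$$
This is a square if and only if $m^2a(0)=\nu\kappa$. Thus the strings $e^{2x}$ and $(1+x)^2$ are finite-gap but have no optimal law for any weight. The string $\sinh^2(mx+\theta)$, with $m,\theta>0$, has one for $\lambda=\tanh^2\theta$ only.

\medskip

\emph{Two weights.} Solve \eqref{fi}, \eqref{closure} with $(\alpha_0,\beta_0,\gamma_0)=(1-s^2,\,6s,\,s^2-4)$. Then $\Delta+\nu\Gamma$ is quadratic in $s^2$, and it is a square exactly when its discriminant vanishes. This discriminant is a polynomial of degree at most two in $\nu$, which tends to $9(\nu-3)(\nu-35)$ as $\ell\to0$. So for small $\ell$ there are exactly two weights.

\medskip

\emph{All weights.} Let $\ell=1$, $c>0$, $\vartheta_\pm(x)=c+\pi x\pm\sin\pi x$, and
$$
a=(\vartheta_+/\vartheta_-)^2 .
$$
This string comes from a classical isospectral deformation (compare \cite{pt}). By differentiation one checks that the solution of \eqref{ode} equal to $(1,0)$ at $x=0$ is given by
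\begin{align*}
\frac{w}{\sqrt a}&=\cosh sx-\frac{2\pi\cos(\pi x/2)}{\vartheta_+(x)}\int_0^x\cos\frac{\pi\xi}2\,\cosh s\xi\,d\xi,\\
\sqrt a\,v&=\sinh sx-\frac{2\pi\sin(\pi x/2)}{\vartheta_-(x)}\int_0^x\sin\frac{\pi\xi}2\,\sinh s\xi\,d\xi .
\end{align*}
With $d=\sqrt{1-\lambda}$, consider the passive law
$$
P=s^2+\frac{2\pi d}{c+\pi}\,s+\frac{\pi^2}4,\qquad Q=d\Big(s^2+\frac{\pi^2}4\Big).
$$
At $x=1$ we have $w=\cosh s$ and $Pw+Qv=(s^2+\pi^2/4)(\cosh s+d\sinh s)$. By Proposition \ref{prop} below, this law is optimal. The device is a dashpot that connects the end of the string to a mass-spring oscillator tuned to the fundamental frequency.

\section{Proofs}

\subsection{Optimal laws in the frequency domain}

Let $\Phi(x,s)$ be the solution of \eqref{ode} with $\Phi(0,s)=(1,0)$, and set
$$
(A(s),B(s))=\Phi(\ell,s),\qquad D=\lambda A^2+1-\lambda .
$$
These functions are entire and real on the real axis. Moreover $A$ is even, $B$ is odd and $A(0)=1$. We denote by $\Sigma$ the set of zeros of $D$ in $\{\Re s<0\}$.

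\begin{lemma}\label{lem_est}
The following statements hold, with positive constants that depend only on the bounds and the total variation of $a$.
\begin{enumerate}
\item Every solution $\Psi$ of \eqref{ode} satisfies $|\Psi(x)|\leq Ce^{|\Re s|\,|x-\xi|}|\Psi(\xi)|$.
\item We have $\Re(A\bar B)>0$ if $\Re s>0$, and $|A|,|B|\geq c\,e^{\ell|\Re s|}$ if $|\Re s|\geq1/\ell$.
\item We have $A(s)=\prod_j(1+s^2/\omega_j^2)$, where the $\omega_j$ are the eigenfrequencies. The zeros of $D$ are simple, and none is on the imaginary axis.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\Re s$, $\mathcal E=|w|^2/a+a|v|^2$ and $\varphi=\Re(w\bar v)$, so that $2|\varphi|\leq\mathcal E$. For smooth $a$ we have $|\mathcal E'-4\sigma\varphi|\leq|(\log a)'|\,\mathcal E$. Gronwall's lemma gives the first claim, and the general case follows by mollifying $a$.

Now take $(w,v)=\Phi$ and $\sigma>0$. Then $\varphi(0)=0$ and $\varphi'=\sigma\mathcal E$, so $\varphi(\ell)>0$. If $\sigma\geq1/\ell$, the first claim bounds $\mathcal E$ from below on $(0,1/\sigma)$, so $\varphi(1/\sigma)\geq c$. Since $\varphi'\geq2\sigma\varphi$, we get $|A||B|\geq c\,e^{2\sigma\ell-2}$. The upper bounds and parity give the second claim.

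Thus the zeros of $A$ are imaginary, and they are the points $\pm i\omega_j$. They are simple, because $A$ and $B$ have no common zero and $B/A$ has positive real part in a half-plane. Hadamard's theorem gives the product. It follows that $\Re(A'/A)$ has the sign of $\Re s$, so $AA'\neq0$ off the imaginary axis. On that axis $A$ is real and $D\geq1-\lambda$.
\end{proof}

\begin{lemma}\label{lem_div}
Let $U$ be entire. If $DU$ or $B^2U$ is $O\big((1+|s|)^ne^{2\ell|\Re s|}\big)$ on $\mathbb C$, then $U$ is a polynomial of degree at most $n$.
\end{lemma}

\begin{proof}
An entire quotient of two functions of exponential type has exponential type (see \cite{levin}). By Lemma \ref{lem_est}, $U=O(|s|^n)$ outside a vertical strip. The Phragm\'en--Lindel\"of principle gives $U=O((1+|s|)^n)$ in the strip, and Liouville's theorem applies.
\end{proof}

The next statement is the form that spectral factorization takes in our setting. We prove it directly.

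\begin{proposition}\label{prop}
A law $(P,Q)$ is optimal if and only if $F=PA+QB$ vanishes on $\Sigma$. In particular, a passive law is optimal if $FF^*/D$ is entire.
\end{proposition}

\begin{proof}
A hat denotes the Laplace transform in time. For a solution of \eqref{wave} and large $\Re s$, we have $\hat w'=sa\hat v-ay_1$ and $\hat v'=s\hat w/a-y_0'$. So, for every solution $\Psi=(w_\Psi,v_\Psi)$ of \eqref{ode},
$$
\hat u\,v_\Psi(\ell)-\hat g\,w_\Psi(\ell)-\hat f\,v_\Psi(0)=\int_0^\ell\big(y_0'w_\Psi-ay_1v_\Psi\big)\,dx .
$$
The Wronskian $\det(\Phi,\Psi)$ is constant and equals $v_\Psi(0)$. Choosing successively $\Psi(\ell)=(0,1)$, $\Psi(\ell)=(-1,0)$ and $\Psi=\Phi$, we get
\begin{equation}\label{laplace}
\hat u=A\hat f+G,\qquad \hat g=B\hat f+H,\qquad BG-AH=M .
\end{equation}
Here $G,H,M$ are entire, they are $O(e^{\ell|\Re s|})$, and they vanish for zero initial data.

\emph{Necessity.} Let $s_0\in\Sigma$ and consider the complex trajectory $(w,v)=e^{s_0t}\Phi(x,s_0)$. Let $h\in L^2$ be a control that produces, from zero initial data, a trace $f_h\in L^2$. Then $\hat h=A\hat f_h$ for $\Re s>0$. Since $A$ is even,
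$$
\int_0^{+\infty}e^{s_0t}\big((1-\lambda)f_h+\lambda A(s_0)h\big)\,dt=D(s_0)\,\hat f_h(-s_0)=0 .
$$
Thus the first variation of $J_\lambda$ vanishes at the real and imaginary parts of the trajectory, and both are optimal by convexity. Inserting them in \eqref{law} gives $F(s_0)=0$.

\emph{Sufficiency.} Consider any optimal trajectory, and set $K=(1-\lambda)\hat f+\lambda A\hat u$. Let $H^2_\pm$ be the Hardy spaces of $\{\pm\Re s>0\}$. Since $e^{-\ell s}A$ is bounded for $\Re s\geq0$, we have $e^{-\ell s}K\in H^2_+$.

For $\phi\in L^2(0,+\infty)$, the control given by $\hat h=e^{-\ell s}A\hat\phi$ is an admissible variation, with $\hat f_h=e^{-\ell s}\hat\phi$. By optimality and Plancherel's theorem, the boundary value of $e^{\ell s}K$ on $i\mathbb R$ is orthogonal to $H^2_+$. So it is the boundary value of a function of $H^2_-$. The two boundary values are attained in $L^2_{\rm loc}$, and Morera's theorem shows that $K$ extends to an entire function. The $L^2$ bounds on vertical lines and the mean value inequality give $K=O(e^{\ell|\Re s|})$.

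By \eqref{laplace} we have $D\hat f=K-\lambda AG$. Hence $U=P\hat u+Q\hat g$ satisfies
$$
U=F\hat f+PG+QH=\frac FD\,(K-\lambda AG)+PG+QH .
$$
The first expression is holomorphic for $\Re s>0$. The second is holomorphic near $\{\Re s\leq0\}$, since $F$ vanishes on $\Sigma$ and the zeros of $D$ are simple. So $U$ is entire. Moreover,
$$
DU=FK+(1-\lambda)(PG+QH)-\lambda QAM ,
$$
and Lemma \ref{lem_div} shows that $U$ is a polynomial. If $u$ and $g$ are extended by zero to $t<0$, the left side of \eqref{law} is therefore supported at $t=0$. This proves \eqref{law}.

Finally, for a passive law, $F=PB\,(A/B+Q/P)$ has no zero with $\Re s>0$, by Lemma \ref{lem_est}. So $F^*$ has no zero in $\Sigma$, and the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

Every first integral satisfies
\begin{equation}\label{pell0}
\mathcal Q_\ell(A,B)=\mathcal Q_0(1,0)=\alpha_0 .
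\end{equation}
Multiplying by $\gamma_\ell$, we get
\begin{equation}\label{pell}
Y^2=\Delta A^2-\Gamma,\qquad\text{where } Y=\beta_\ell A+\gamma_\ell B\ \text{ is odd}.
\end{equation}
Note also that $F^*=P^*A-Q^*B$, and that \eqref{match} is equivalent to the identity
\begin{equation}\label{match2}
(1-\lambda)\,\mathcal Q_\ell(w,v)+\lambda\alpha_0w^2=(Pw+Qv)(P^*w-Q^*v).
\end{equation}

\emph{Third statement.} Evaluating \eqref{match2} at $(A,B)$ and using \eqref{pell0}, we get $FF^*=\alpha_0D$. Proposition \ref{prop} applies.

\medskip

\emph{Second statement.} Let $(P,Q)$ be optimal, of order $n$. By Proposition \ref{prop}, $FF^*$ vanishes at all zeros of $D$. By Lemmas \ref{lem_est} and \ref{lem_div}, $\delta=FF^*/D$ is a polynomial of degree at most $2n$. It is real and even. We define a quadratic form $\mathcal Q_\ell$ by
$$
(1-\lambda)\,\mathcal Q_\ell(w,v)=(Pw+Qv)(P^*w-Q^*v)-\lambda\delta w^2 .
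$$
Then $\mathcal Q_\ell(A,B)=\delta$. This form is not zero, for otherwise $\delta=0$ and then $P=Q=0$.

For each $s$, we solve the linear system \eqref{fi} backward from $x=\ell$. We obtain conserved forms $\mathcal Q_x$, whose coefficients are Lipschitz in $x$ and entire in $s$. They are real for real $s$. They have the required parity, because \eqref{fi} is invariant under $(s,\beta)\mapsto(-s,-\beta)$. Moreover $\alpha_0=\mathcal Q_\ell(A,B)=\delta$, so \eqref{match2} holds.

The main point is that $\mathcal Q_x$ is a polynomial in $s$ for every $x$. Let $\Psi$ be the solution of \eqref{ode} with $\Psi(\ell)=(-1,0)$, so that $\det(\Phi,\Psi)=B$. Fix $x$ and $\xi\in\mathbb R^2$. We have
$$
B\xi=c_1\Phi(x)+c_2\Psi(x),\qquad c_1=\det(\xi,\Psi(x)),\quad c_2=\det(\Phi(x),\xi).
$$
Since $\mathcal Q$ is conserved along $c_1\Phi+c_2\Psi$, evaluation at $\ell$ gives
$$
B^2\mathcal Q_x(\xi)=c_1^2\,\delta-2c_1c_2\,(\alpha_\ell A+\beta_\ell B)+c_2^2\,\alpha_\ell .
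$$
By Lemma \ref{lem_est}, $c_1=O(e^{(\ell-x)|\Re s|})$ and $c_2=O(e^{x|\Re s|})$. So the right side is $O\big((1+|s|)^{2n}e^{2\ell|\Re s|}\big)$, and by Lemma \ref{lem_div}, $\mathcal Q_x(\xi)$ is a polynomial of degree at most $2n$. Its coefficients are Lipschitz in $x$, by interpolation at $2n+1$ values of $s$.

Thus $\mathcal Q$ is a first integral, of some degree $2n'$. By Lemma \ref{lem_fi}, the leading coefficients of $\alpha_0$ and $\alpha_\ell$ have the same sign. Hence \eqref{match} gives $\deg P=\deg Q=n'$, and so $n'=n$.

\medskip

\emph{First statement.} If there is an optimal law, the string is finite-gap by the second statement, and analytic by Lemma \ref{lem_fi}. From \eqref{match},
$$
(1-\lambda)^2(\Delta+\nu\Gamma)=\tfrac14(P^*Q-PQ^*)^2+PP^*QQ^*=\tfrac14(P^*Q+PQ^*)^2,
$$
which proves \eqref{square}.

Conversely, assume \eqref{square} for a first integral of degree $2n$. Since $W^2$ is real and even, of degree $4n$ and with positive leading coefficient, $W$ is real and even, of degree $2n$. We set $P=W+\beta_\ell$ and $Q=\gamma_\ell$, and we choose the sign of $W$ so that $Q/P$ has a positive limit at infinity. Then $F=WA+Y$ and $F^*=WA-Y$. By \eqref{pell},
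$$
FF^*=(\nu A^2+1)\,\Gamma=\frac{\Gamma D}{1-\lambda}.
$$
If $\Re s>0$ and $|s|$ is large, then $\Re(A/B+Q/P)>0$ and so $F(s)\neq0$. Hence $F^*$ has finitely many zeros in $\{\Re s<0\}$, and $F$ vanishes at all but finitely many points of $\Sigma$. Let $X$ be the monic polynomial whose roots are the remaining points. It is real, and $(XP,XQ)$ is optimal by Proposition \ref{prop}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{proofcor}

A first integral of degree $0$ has $\beta=0$, and then $\alpha=c/a$ is constant. For the law $(1,d)$, conditions \eqref{match} read $\alpha=1$ and $d^2=(1-\lambda)a^2$. The positive root gives a passive law, which is therefore optimal. The negative root cannot be optimal as well, since $A$ does not vanish on $\Sigma$. This proves the first claim.

Since optimal states tend to zero, \eqref{spring} holds along all optimal trajectories if and only if the passive law $(s,ds+k)$ is optimal. By Theorem \ref{thm1}, this is equivalent to \eqref{match} for a first integral of degree $2$. By \eqref{fi}, the values of $\alpha$ and $\gamma$ at $s=0$ do not depend on $x$, so \eqref{match} determines them. With $a=r^2$, Lemma \ref{lem_fi} and the first equation of \eqref{fi} then give
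$$
(1-\lambda)\,(\alpha,\beta,\gamma)=\big(-bs^2/r^2,\ -bs\,r'/r,\ bs^2r^2-k^2\big)
$$
for a constant $b$. What remains of \eqref{fi} and \eqref{match} is
\begin{equation}\label{horn}
b\,(r'^2-rr'')=k^2,\quad \frac b{r(\ell)^2}+\frac{\nu b}{r(0)^2}=1,\quad k=b\,\frac{r'(\ell)}{r(\ell)},\quad d^2=b\,r(\ell)^2 .
\end{equation}
In particular $b>0$ and $r'(\ell)>0$. Differentiating the first equation shows that $r''/r$ is constant. This constant is positive, because at $x=\ell$ we have $rr''=r'^2(1-b/r^2)>0$. We call it $m^2$, with $m>0$.

Since $r'^2-m^2r^2=k^2/b>0$, we have $r=\sqrt c\,\sinh(mx+\theta)$, with $\theta>0$ and $cm^2=k^2/b$. The third equation of \eqref{horn} gives $b=c\tanh^2\Theta$ and $k=cm\tanh\Theta$. The second becomes $\sinh^2\theta=\nu$, that is, $\tanh^2\theta=\lambda$. The fourth gives $d$. Conversely, these values satisfy \eqref{horn}. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

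The condition on the degrees is necessary by Theorem \ref{thm1}. Assume that $\deg P=\deg Q=n$. Let $\eta$ be a real even polynomial of degree at most $2n$, close to $PP^*$. The triple
$$
\Big(\eta,\ \frac{P^*Q-PQ^*}{2(1-\lambda)},\ -\frac{QQ^*}{1-\lambda}\Big)
$$
lies in the open set on which the autonomous system \eqref{fi}, \eqref{closure} is defined. We follow the flow of this system backward from this triple over a small length $\ell$, and we denote by $T_\ell(\eta)$ the first component of the result. This defines a string on $(0,\ell)$ and a first integral, with $\alpha_\ell=\eta$ and $\alpha_0=T_\ell(\eta)$.

The last two conditions of \eqref{match} hold by construction. The first one reads
$$
(1-\lambda)\eta+\lambda T_\ell(\eta)=PP^* .
$$
The left side is smooth in $(\ell,\eta)$ and equals $\eta$ for $\ell=0$. By the implicit function theorem, the equation has a solution for all small $\ell$. The third statement of Theorem \ref{thm1} concludes the proof. \qed

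\subsection{Proof of Theorem \ref{thm3}}\label{proof3}

By Proposition \ref{prop}, we must make $-A/B$ agree with a rational function on $\Sigma$. We show that a small change of the string allows us to prescribe the values of $A/B$ at all distant points of $\Sigma$.

\subsubsection{Notation}

Rescaling $x$ and $t$, we may assume that $\ell=1$. We fix $a(0)$ and write $a(x)=a(0)\exp(2\int_0^xp)$. The map $p\mapsto a$ is continuous from $L^2$ to $H^1$, so it suffices to approximate in $L^2$ a given smooth real function $p_0$. We only use functions $p$ with $\int_0^1p=\int_0^1p_0$, so that $a(1)$ is fixed too. We define $\mu>0$, $d>0$ and $\sigma_j$ by
$$
\sinh^2\mu=\frac{(1-\lambda)\,a(0)}{\lambda\,a(1)},\qquad d=a(1)\tanh\mu,\qquad \sigma_j=-\mu+i\pi\big(j+\tfrac12\big).
$$
Then $\cosh\sigma_j=-i(-1)^j\sinh\mu$ and $\sinh\sigma_j=i(-1)^j\cosh\mu$.

For $(w,v)=\Phi$, the functions $\psi_\pm=\sqrt{a(0)}\,(w/\sqrt a\pm\sqrt a\,v)$ solve
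\begin{equation}\label{dirac}
\psi_\pm'=\pm s\,\psi_\pm-p\,\psi_\mp,\qquad \psi_\pm(0)=1 .
\end{equation}
We set $\mathcal C=\frac12(\psi_++\psi_-)(1)$ and $\mathcal S=\frac12(\psi_+-\psi_-)(1)$. Through \eqref{dirac}, they are holomorphic functions of $s$ and of complex $p\in L^2$. For real $p$, we have $A/B=a(1)\,\mathcal C/\mathcal S$, and $D$ is a positive multiple of $\mathcal C^2+\sinh^2\mu$.

\subsubsection{The distant points of $\Sigma$}

Since $p_0$ is smooth, an integration by parts in Duhamel's formula shows that, for $p=p_0$ and $|s|\geq1$, the transition matrix of \eqref{dirac} from $\xi$ to $x$ is
\begin{equation}\label{wkb}
\operatorname{diag}\big(e^{s(x-\xi)},e^{-s(x-\xi)}\big)+O\big(e^{|\Re s|}/|s|\big).
\end{equation}
Let $\mathcal U$ be the ball of radius $\rho\leq1$ about $p_0$ in the complex hyperplane $\{\int p=\int p_0\}$. By \eqref{wkb} and Gronwall's lemma,
$$
|\mathcal C-\cosh s|\leq C\,(\rho+|s|^{-1})\,e^{|\Re s|}\qquad(p\in\mathcal U,\ |s|\geq1).
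$$
The zeros of the two functions $\cosh s\pm i\sinh\mu$ are simple, and together they are the points $\pm\sigma_j$, $j\in\mathbb Z$. Outside the discs of radius $\frac12\min(\mu,1)$ about these points, both functions have modulus at least $c\,e^{|\Re s|}$.

We fix $\rho$ small and $N_0$ large, and apply Rouch\'e's theorem. For $p\in\mathcal U$, the zeros of $\mathcal C^2+\sinh^2\mu$ in $\{\Re s<0,\ \Im s\geq N_0\pi\}$ are then points $s_j(p)$, $j\geq N_0$, one in each disc about $\sigma_j$. They are simple, they are holomorphic in $p$, and $\mathcal C(s_j)=\cosh\sigma_j$. We define
$$
E_j(p)=\frac{\mathcal S(s_j(p))}{\sinh\sigma_j}-1 .
$$
These numbers play the role of the gap lengths of Hill's equation. For real $p$ we have
\begin{equation}\label{gap}
-\frac AB(s_j)=\frac d{1+E_j}.
\end{equation}

\begin{lemma}\label{lem_gap}
The map $E=(E_j)_{j\geq N_0}$ is bounded and holomorphic from $\mathcal U$ to $l^2$. Moreover $dE_j(p_0)\chi=\mathcal L_j\chi+O(\|\chi\|_{L^2}/j)$, where
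$$
\mathcal L_j\chi=-\frac1{\cosh^2\mu}\int_0^1\chi(x)\cosh(2\sigma_jx)\,dx .
$$
The map $\mathcal L=(\mathcal L_j)_{j\geq0}$ is an $\mathbb R$-linear isomorphism from $L^2(0,1;\mathbb R)$ onto $l^2(\mathbb N;\mathbb C)$.
\end{lemma}

\begin{proof}
The term of order $k\geq1$ in the Neumann series of $\psi_\pm(1)$ is
$$
(-1)^k\int_{0<x_1<\dots<x_k<1}p(x_1)\cdots p(x_k)\,e^{\pm s\tau}\,dx,
$$
where $\tau=1-2x_k+2x_{k-1}-\dots\in[-1,1]$. If $e^{\pm s\tau}$ is replaced by $\phi(\tau)$, the Cauchy--Schwarz inequality in $x_k$ bounds this integral by $\|\phi\|_{L^2}\|p\|_{L^2}\|p\|_{L^1}^{k-1}/(k-1)!$. By duality, $\mathcal C-\cosh s$ and $\mathcal S-\sinh s$ have the form $\int_{-1}^1\mathcal K(\tau)e^{s\tau}d\tau$, with $\mathcal K$ bounded in $L^2$ uniformly on $\mathcal U$.

Let $\kappa_j$ be the supremum of $|\mathcal C-\cosh s|+|\mathcal S-\sinh s|$ on the disc about $\sigma_j$. By Plancherel's theorem and the mean value inequality, $\sum\kappa_j^2$ is bounded on $\mathcal U$. Since $|\cosh s_j-\cosh\sigma_j|\leq\kappa_j$, we get $|s_j-\sigma_j|\leq C\kappa_j$, and then $|E_j|\leq C\kappa_j$. So $E$ is bounded. A bounded $l^2$-valued map with holomorphic components is holomorphic (see \cite[Appendix A]{pt}).

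Now let $p=p_0$. By \eqref{wkb} and Cauchy's estimates we have, up to errors $O(1/j)$,
$$
s_j=\sigma_j,\qquad \partial_s\mathcal C(s_j)=\sinh\sigma_j,\qquad \partial_s\mathcal S(s_j)=\cosh\sigma_j .
$$
By Duhamel's formula and \eqref{wkb}, the derivatives in the direction $\chi$ at fixed $s=s_j$ are, up to errors $O(\|\chi\|_{L^2}/j)$,
$$
\dot{\mathcal C}=-\int_0^1\chi\cosh\big(\sigma_j(1-2x)\big)dx,\qquad
\dot{\mathcal S}=-\int_0^1\chi\sinh\big(\sigma_j(1-2x)\big)dx .
$$
Since $\mathcal C(s_j(p))$ does not depend on $p$,
$$
\sinh\sigma_j\ dE_j(p_0)\chi=\dot{\mathcal S}-\frac{\partial_s\mathcal S}{\partial_s\mathcal C}\,\dot{\mathcal C}.
$$
The addition formula and $\sinh^2\sigma_j=-\cosh^2\mu$ give the stated expansion.

For the last claim, we write
$$
\cosh(2\sigma_jx)=\cosh(2\mu x)\cos\big((2j+1)\pi x\big)-i\sinh(2\mu x)\sin\big((2j+1)\pi x\big)
$$
and fold the interval at $1/2$. The cosines form an orthogonal basis of $L^2(0,1/2)$, and so do the sines. Up to constant factors, $\Re\mathcal L\chi$ and $\Im\mathcal L\chi$ are the coefficients in these two bases of
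\begin{align*}
&\cosh(2\mu x)\,\chi(x)-\cosh(2\mu(1-x))\,\chi(1-x),\\
&\sinh(2\mu x)\,\chi(x)+\sinh(2\mu(1-x))\,\chi(1-x).
\end{align*}
The determinant of this system in $(\chi(x),\chi(1-x))$ is $\sinh2\mu\neq0$. Hence $\mathcal L$ is an isomorphism.
\end{proof}

\subsubsection{The first statement}

Finitely supported sequences are dense in $l^2$. So there is a real $\chi_0$ with $\int\chi_0=1$ such that $\mathcal L\chi_0$ is finitely supported. The bounded operator
$$
Rb=\mathcal L^{-1}b-\Big(\int_0^1\mathcal L^{-1}b\Big)\chi_0
$$
takes its values in the real functions of mean zero. Let $l^2_N$ be the space of sequences supported in $\{j\geq N\}$, and let $\Pi_N$ be the projection on it. For large $N$ we have $\Pi_N\mathcal LR=I$ on $l^2_N$.

We set $\mathcal G(b)=\Pi_NE(p_0+Rb)$ for small $b\in l^2_N$. By Lemma \ref{lem_gap} and Cauchy's estimates,
$$
\|d\mathcal G(b)-I\|\leq C\big(N^{-1/2}+\|b\|\big),
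$$
with $C$ independent of $N$. Moreover $\mathcal G(0)\to0$ as $N\to\infty$. Given a small $\varepsilon>0$, we fix $N$ so large that $I-\mathcal G$ is $\frac12$-Lipschitz on $\{\|b\|\leq\varepsilon\}$ and $\|\mathcal G(0)\|\leq\varepsilon/4$.

By the contraction principle, for each $\zeta\in l^2_N$ with $\|\zeta\|\leq\varepsilon/4$, the equation $\mathcal G(b)=\zeta$ has a unique solution in this ball, and it depends continuously on $\zeta$. We obtain real functions $p^\zeta=p_0+Rb$ such that
\begin{equation}\label{prescribe}
\|p^\zeta-p_0\|_{L^2}\leq\|R\|\,\varepsilon,\qquad E_j(p^\zeta)=\zeta_j\quad(j\geq N).
\end{equation}

Let $X_\zeta$ be the monic polynomial whose roots are the points of $\Sigma$ with $|\Im s|<N\pi$, for the string defined by $p^\zeta$. There are finitely many such points, since $\Sigma$ lies in a vertical strip, and $X_\zeta$ is real. Take $\zeta=0$. By \eqref{gap}, $A+dB$ vanishes at $s_j$ and $\bar s_j$ for $j\geq N$. So $(X_0,dX_0)$ is optimal, by Proposition \ref{prop}.

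For this string, $u+dg$ depends linearly on the initial data and lies in the finite-dimensional kernel of $X_0(d/dt)$. It therefore vanishes on a subspace of finite codimension. Since $\varepsilon$ is arbitrary, the first statement follows.

\subsubsection{The second statement}

For the strings $p^\zeta$, the zeros of $D$ are simple and stay in a fixed vertical strip. They avoid the lines $\Re s=0$ and $|\Im s|=N\pi$. So the roots of $X_\zeta$ are constant in number and continuous in $\zeta$. Let $A_\zeta$ and $B_\zeta$ be the polynomials of degree less than $\deg X_\zeta$ that interpolate $A$ and $B$ at these roots. They are real and continuous in $\zeta$. For $\eta>0$ we set
$$
P_\zeta=X_\zeta+\eta B_\zeta,\qquad Q_\zeta=dX_\zeta-\eta A_\zeta,\qquad Z_\zeta=Q_\zeta/P_\zeta .
$$
Then $P_\zeta A+Q_\zeta B$ vanishes at the roots of $X_\zeta$.

Let $\Omega=\{\Re s\geq0\}\cup\{|\Im s|\geq N\pi\}$. The roots of $X_0$ lie outside this closed set. Hence, for $\zeta$ in a fixed neighborhood of $0$ and for small $\eta$, the polynomial $P_\zeta$ has no zero in $\Omega$, and
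$$
|Z_\zeta(s)-d|=\eta\,\Big|\frac{A_\zeta+dB_\zeta}{P_\zeta}(s)\Big|\leq\frac{C\eta}{1+|s|}\qquad(s\in\Omega),
$$
with $C$ independent of $\zeta$ and $\eta$. In particular $(P_\zeta,Q_\zeta)$ is passive.

Consider the map
$$
\zeta\longmapsto\Big(\frac d{Z_\zeta(s_j(p^\zeta))}-1\Big)_{j\geq N}.
$$
Its components are continuous and are bounded by $C'\eta/j$. For small $\eta$, it therefore maps the compact convex set $\{\zeta\in l^2_N:|\zeta_j|\leq C'\eta/j\}$ continuously into itself. By Schauder's theorem it has a fixed point $\zeta$. For this $\zeta$, \eqref{gap} and \eqref{prescribe} give $-A/B=Z_\zeta$ at every $s_j$, $j\geq N$, and hence at every $\bar s_j$. So $P_\zeta A+Q_\zeta B$ vanishes on all of $\Sigma$.

Finally, $P_\zeta$ has no zero in $\Sigma$. Indeed, at a root of $X_\zeta$ it equals $\eta B\neq0$, and the other points of $\Sigma$ lie in $\Omega$. After division of $P_\zeta$ and $Q_\zeta$ by their greatest common divisor, the law is thus still passive and still satisfies the condition of Proposition \ref{prop}. \qed

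\subsection{Proof of Theorem \ref{thm4}}\label{proof4}

Assume first that the string is finite-gap and has the stated eigenfrequencies. By Lemma \ref{lem_est}, $A=\cosh\ell s$. With $\rho=\Gamma/\Delta$, identity \eqref{pell} reads
$$
Y^2=\Delta\,(\cosh^2\ell s-\rho).
$$
The function $Y$ is odd, has exponential type, and is not a polynomial. By Hadamard's theorem it has infinitely many zeros. All but finitely many of them are multiple zeros of $\cosh^2\ell s-\rho$. At such a point $\rho=\cosh^2\ell s$ and $\rho'=2\ell\cosh\ell s\,\sinh\ell s$, so that
$$
\rho'^2=4\ell^2\rho\,(\rho-1).
$$
Since $\rho$ is rational, this equation holds identically. At a pole of $\rho$ the two sides would have different orders, so $\rho$ has no pole. It has a finite positive limit at infinity, so it is constant, and the equation gives $\rho=1$.

Thus $\Delta=\Gamma=(Y/\sinh\ell s)^2$. All roots of $\Delta$ have even multiplicity, and $\Delta+\nu\Gamma=(1+\nu)\Delta$ is a square for every $\nu>0$. Theorem \ref{thm1} gives an optimal law for every $\lambda$.

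\medskip

Conversely, assume that a string has optimal laws for four distinct weights. By Theorem \ref{thm1} it is finite-gap, and $\Delta+\nu_i\Gamma=W_i^2$ for four distinct $\nu_i>0$. We use the classical fact that a pencil spanned by two coprime nonconstant polynomials cannot contain four nonproportional squares, and we recall the argument.

Let $V$ be the monic greatest common divisor of $W_1$ and $W_2$. Then $\Delta=V^2\Delta_0$ and $\Gamma=V^2\Gamma_0$, with $\Delta_0$ and $\Gamma_0$ coprime and of the same degree $2k$. The $U_i=W_i/V$ are pairwise coprime polynomials of degree $k$. The polynomial
$$
\Delta_0'\Gamma_0-\Delta_0\Gamma_0'=(U_i^2)'\,\Gamma_0-U_i^2\,\Gamma_0'
$$
is divisible by $U_1U_2U_3U_4$ and has degree less than $4k$, so it is zero. Hence $\Delta_0$ and $\Gamma_0$ are positive constants, and $V$ is even, like $W_1$.

We set $S=Y/(V\sqrt{\Delta_0})$. By \eqref{pell}, $S^2=A^2-\Gamma_0/\Delta_0$. So $S$ is entire and has exponential type, and it is odd. Evaluating at $s=0$ gives $\Gamma_0=\Delta_0$, and therefore $(A+S)(A-S)=1$. It follows that $A\pm S=e^{\pm\tau s}$ for some $\tau\in\mathbb C$, that is, $A=\cosh\tau s$. The bounds of Lemma \ref{lem_est} force $\tau=\pm\ell$. The eigenfrequencies are thus $(j+\frac12)\pi/\ell$. \qed

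\section{Conclusion}

For strings of bounded variation and weights in $(0,1)$, we have determined when the infinite horizon problem with a boundary tracking term is solved by a finite-dimensional device at the controlled end. An optimal law of order $n$ forces a first integral of degree $2n$, and hence a stationary KdV equation. The dashpot of \cite{gtz} is the case $n=0$. Passive optimal laws exist in every order, and the strings that have one are dense among the strings of class $H^1$.

Some questions remain. Our examples show that a string may have optimal laws for no weight, one weight, two weights or all weights. We do not know whether exactly three can occur.

Theorem \ref{thm3} gives no rate. It would be useful to relate the order of the device and the size of the perturbation to the smoothness of the string, and to estimate the loss of performance when the device is attached to the unperturbed string or is started from rest. For a general passive law, we also do not know the set of travel times for which it is optimal.

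Finally, the same question can be asked for beams and for networks of strings. Our argument uses the fact that the spatial problem is a $2\times2$ system, and we do not know whether other integrable hierarchies appear in those cases.

\end{document}
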